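\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title[A short proof of the Epstein-Zin--Maenhout equivalence]{Singular dividends: A short proof of the\\ Epstein-Zin--Maenhout equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
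Chen, Park and Wong showed that the Epstein-Zin utility of a singular dividend flow is the $(1-R)$th power of its value under Maenhout's robust criterion. Here $R\in(0,1)$ is the common aversion parameter, the payments are square integrable, and the bankruptcy payout is positive. We give a short, self-contained proof that includes the well-posedness of the utility. One monotone iteration constructs the utility, and the inequality of arithmetic and geometric means gives both its uniqueness and the equivalence. As in the original model, dividends are continuous after time zero. An initial lump sum must be valued by running the aggregator through the jump. We also shorten the proof that a threshold strategy is optimal in their diffusion model. We obtain the threshold under their assumptions together with an upper bound on the bankruptcy payout, and show by example that their assumptions alone do not suffice.
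\end{abstract}

\maketitle

\section{Introduction}

Why investors care about dividends is an old question in finance, and Black~\cite{Black} proposed to let dividends enter the utility function directly. Chen, Park and Wong~\cite{CPW} carry out this proposal in continuous time. Their investor values a singular dividend flow, paid until bankruptcy, by a recursive utility in the sense of Epstein and Zin (EZ)~\cite{EZ} and Duffie and Epstein~\cite{DE}. Their executive is risk neutral but distrusts the drift of the firm's surplus, in the manner of Maenhout~\cite{Mae}. Their main theorem \cite[Theorem~2.10]{CPW} says that the two agents rank dividend flows identically when risk aversion and ambiguity aversion have the same value $R\in(0,1)$.

The proof in \cite{CPW}, which is the only one we know in this setting, solves a backward stochastic differential equation (BSDE) in stages. It starts with a Lipschitz aggregator, bounded dividends and a fixed horizon. A comparison theorem, a priori estimates and three successive limits then remove these restrictions and a lower bound on the bankruptcy payout. The equivalence is obtained by completing a square under a changed measure, checking that the worst-case kernel is admissible, and taking one more limit.

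Our first aim is to prove the theorem, together with the well-posedness on which it rests, without this machinery (see Theorem~\ref{thm:main}, and Remark~\ref{rem:atom} for a lump sum at time zero). The proof uses three observations.
\begin{enumerate}[label=\roman*.]
\item Any utility lies above the conditional expectation of its terminal value. Above this bound, adding one random linear term makes the aggregator increasing. A monotone iteration then solves the equation with no truncation.
\item The weight that Maenhout's criterion gives to a payment is a negative power of a local martingale $N$. The inequality of arithmetic and geometric means shows that the worst $N$ is the local martingale factor $M$ of the EZ utility. This also proves uniqueness.
\item The weight belonging to $M+\varepsilon$ is bounded, so its kernel is admissible without any estimate.
\end{enumerate}
The whole argument is in Sections~\ref{sec:pf1}--\ref{sec:pf3}. It uses no result from \cite{CPW} or from the theory of BSDEs.

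Our second aim is to shorten the proof that a threshold strategy is optimal in the Markovian model of \cite{CPW}. Their verification theorem is recovered as Theorem~\ref{thm:ver}. For the free boundary we shoot from the ruin point, which replaces their perturbation analysis by the intermediate value theorem. Proposition~\ref{pro:shoot} has one hypothesis that is absent from \cite[Proposition~2.16]{CPW}, namely $\xi_0\le\psi^+(0)$. Remark~\ref{rem:example} shows that it cannot simply be omitted.

We turn to earlier work. For consumption models, the link between the two preferences is due to Maenhout~\cite{Mae} and Skiadas~\cite{Ski}; see also Maenhout et al.~\cite{MXB}. Backward equations driven by an increasing process appear in Pardoux and Zhang~\cite{PZ} and, as utilities with Lipschitz-type aggregators, in Dahl and {\O}ksendal~\cite{DO}. Variational formulas for recursive utility are found in Geoffard~\cite{Geo}, Dumas et al.~\cite{DUW} and Matoussi and Xing~\cite{MX}. Bahlali and Tangpi~\cite{BT} treat finite-horizon BSDEs with generators of the type $|z|^2/y$, and they too obtain existence between two bounds and uniqueness from a dual formula.

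The individual tools are classical. Monotone iteration after a linear shift comes from semilinear elliptic equations (see Sattinger~\cite{Sat}, Amann~\cite{Ama}), and Herdegen et al.~\cite{HHJ} use sub- and supersolutions for EZ utility. The factor $M$ is that of the multiplicative decomposition of It\^o and Watanabe~\cite{IW}, and the pairing of a local martingale with a random clock is as in Kardaras~\cite{Kar}. Locating a dividend barrier at the minimum of a derivative is familiar from Shreve et al.~\cite{SLG} and Alvarez and Virtanen~\cite{AV}. From \cite{CPW} we take the explicit solution of the linear recursion \eqref{eq:rec} and the substitution that leads to \eqref{eq:lin}. The process $C$ of Section~\ref{sec:pf1} also occurs in their admissibility estimates.

Section~\ref{sec:results} describes the two preferences and states the results. Section~\ref{sec:proofs} contains the proofs.

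\subsection{Notation and preliminaries}
Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, let $(\mathcal F_t)_{t\ge0}$ be its augmented filtration, and put $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. Every local martingale is a constant plus a stochastic integral with respect to $W$, and we always take its continuous version. Equations between processes hold up to indistinguishability. A process is of class (D) if its values at finite stopping times are uniformly integrable. We write $\cS_2$ for the progressively measurable $S$ with $\sup_t|S_t|\in L^2$. Besides martingale representation we use only It\^o's formula, Doob's inequalities, Bayes' rule, and the fact that a nonnegative martingale stays at zero once it reaches zero (see Revuz and Yor~\cite{RY}).

Throughout, $\rho>0$ and $R\in(0,1)$ are fixed, and
\[
p:=1-R,\qquad f(y):=p\,y^{-R/p},\qquad\text{so that}\quad f'(y)=-R\,y^{-1/p}.
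\]
A \emph{kernel} is a progressively measurable $\theta$ with $\int_0^t\theta_s^2ds<\infty$ for all $t$. With $\mathcal E$ denoting the stochastic exponential, set
\[
\eta^\theta:=\mathcal E\Big(\int_0^\cdot\theta\,dW\Big),\quad
B^\theta:=\int_0^\cdot\frac{\theta_s^2}{2R}\,ds,\quad
\Lambda^\theta:=\eta^\theta e^{B^\theta},\quad
N^\theta:=\mathcal E\Big(-\frac pR\int_0^\cdot\theta\,dW\Big).
\]
Since $p+R=1$,
\begin{equation}\label{eq:power}
\eta^\theta\le\Lambda^\theta=\exp\Big(\int_0^\cdot\theta\,dW+\frac{p}{2R}\int_0^\cdot\theta_s^2\,ds\Big)=(N^\theta)^{-R/p}.
\end{equation}
Let $\Theta$ be the set of kernels for which $\eta^\theta$ is a martingale. For such $\theta$, the measure with density process $\eta^\theta$ is $\mathbb Q^\theta$, and its conditional expectation is $\E^\theta_t$.

\section{Main results}\label{sec:results}

\subsection{The Epstein-Zin utility}
A dividend flow is an adapted, nondecreasing process $D\ge0$ that is continuous on $[0,\infty)$. We put $D_{0-}=0$, so $D_0$ is an initial lump sum. Given $x\ge0$, the surplus and the ruin time are
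\[
X_t=x+\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s-D_t,\qquad \tau:=\inf\{t\ge0:X_t\le0\}.
\]
As in \cite[Definition~2.3]{CPW}, the surplus is taken to be well defined, $\tau$ is finite, and a payout $\xi\in L^2(\mathcal F_\tau)$ with $\xi>0$ is received at ruin. The payout may depend on $(x,D)$. Write
\[
A_t:=\int_{(0,t\wedge\tau]}e^{-\rho s}\,dD_s.
\]
The flow is \emph{admissible}, written $D\in\cA^x$, if $D_0\le x$ and $A_\tau\in L^2$. Once $D$ is fixed, all processes are stopped at $\tau$, kernels are set to zero after $\tau$, and $\int_t^\tau$ means the integral over $(t\wedge\tau,\tau]$. Up to Theorem~\ref{thm:main}, the surplus matters only through $(\tau,A,\xi)$.

\begin{dfn}
A \emph{utility} for $D\in\cA^x$ is a progressively measurable $V\ge0$ such that $\E[\int_0^\tau f(V)\,dA]<\infty$ and
\begin{equation}\label{eq:EZ}
V_t=\E_t\Big[\int_t^\tau f(V_s)\,dA_s+\xi^p\Big],\qquad t\ge0.
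\end{equation}
\end{dfn}

A utility is continuous. It is also dominated by a uniformly integrable martingale, hence of class (D), so the uniform integrability required in \cite{CPW} is automatic. For a strictly positive local martingale $N$, define
\begin{equation}\label{eq:J}
J_t(N):=\E_t\Big[\int_t^\tau\Big(\frac{N_s}{N_t}\Big)^{-R/p}dA_s+\Big(\frac{N_\tau}{N_t}\Big)^{-R/p}\xi\Big]\in(0,\infty].
\end{equation}
The risk-neutral value $K_t:=J_t(1)=\E_t[A_\tau-A_t+\xi]$ belongs to $\cS_2$ by Doob's inequality.

\begin{pro}\label{pro:EZ}
Each $D\in\cA^x$ has exactly one utility $V=V^{x,D}$. It is strictly positive, belongs to $\cS_2$, and satisfies $dV=-f(V)\,dA+Z\,dW$ for a progressively measurable $Z$ with $\int_0^\tau Z_s^2ds<\infty$. Moreover, there is a strictly positive local martingale $M$ such that, for every strictly positive local martingale $N$ and every $t\ge0$,
\begin{equation}\label{eq:min}
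V_t^{1/p}=J_t(M)\le J_t(N)\qquad\mathbb P\text{-a.s.}
\end{equation}
\end{pro}

The proof is in Section~\ref{sec:pf1}.

\subsection{Maenhout's robust criterion}
For $D\in\cA^x$, the admissible kernels of \cite[Definition~2.8]{CPW} are
\[
\Theta^D:=\Big\{\theta\in\Theta:\ \int_0^\tau\Lambda^\theta\,dA\in L^2,\quad \Lambda^\theta_\tau\max\{\xi,1\}\in L^2\Big\}.
\]
The executive's value under $\theta\in\Theta^D$ is specified by the recursion
\begin{equation}\label{eq:rec}
S_t=\E^\theta_t\Big[\int_t^\tau\Big(dA_s+\frac{\theta_s^2}{2R}S_s\,ds\Big)+\xi\Big],\qquad t\ge0.
\end{equation}

\begin{pro}\label{pro:rec}
Let $D\in\cA^x$ and $\theta\in\Theta^D$. Then $\Lambda^\theta\in\cS_2$, and $\cV^{x,D,\theta}:=J(N^\theta)$ is the smallest nonnegative solution of \eqref{eq:rec}. Any solution in $\cS_2$ equals $\cV^{x,D,\theta}$.
\end{pro}

The proof is in Section~\ref{sec:pf2}. By \eqref{eq:power}, $\cV^{x,D,\theta}$ is the process constructed in \cite[Section~3.2]{CPW}. The robust criterion and the two optimal values are
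\[
\cV^{x,D}_t:=\essinf_{\theta\in\Theta^D}\cV^{x,D,\theta}_t,\qquad
\cV^x_t:=\esssup_{D\in\cA^x}\cV^{x,D}_t,\qquad
V^x_t:=\esssup_{D\in\cA^x}V^{x,D}_t.
\]

\subsection{Main theorems}

\begin{thm}\label{thm:main}
For every $x\ge0$, $D\in\cA^x$ and $t\ge0$, we have $\mathbb P$-a.s.
\[
V^{x,D}_t=(\cV^{x,D}_t)^{1-R},\qquad\text{and consequently}\qquad V^x_t=(\cV^x_t)^{1-R}.
\]
\end{thm}

The proof is in Section~\ref{sec:pf3}.

\begin{rem}\label{rem:atom}
Our values at time $0$ are taken after the lump sum. The values before it are
\[
\cV^{x,D}_{0-}:=D_0+\cV^{x,D}_0,\qquad V^{x,D}_{0-}:=u(D_0),\quad\text{where } u'=f(u),\ u(0)=V^{x,D}_0.
\]
Since $u(a)=(a+u(0)^{1/p})^p$, Theorem~\ref{thm:main} extends to $t=0-$.

If $t>0$ or $D_0=0$, the identity for $V^{x,D}_t$ is literally that of \cite[Theorem~2.10]{CPW}. In the remaining case their conventions need the reading just given. They assert that the utility is continuous, but their integral from $0$ also charges the atom. Charging it in \eqref{eq:EZ} would make the initial utility the root $y$ of $y=u(0)+f(y)D_0$. As $f$ is strictly decreasing, $y<u(D_0)=(\cV^{x,D}_{0-})^p$, so the identity would be false at that instant.
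\end{rem}

We next consider the optimal flow in the Markovian model. Put
\[
Q(y;x):=\rho y^2-\mu(x)y+\frac R2\sigma^2(x),\qquad
\cL v:=\frac{\sigma^2}{2}v''+\mu v'-\frac{R\sigma^2}{2}\frac{(v')^2}{v}-\rho v.
\]

\begin{as}\label{as}
The payout is $\xi=e^{-\rho\tau}\xi_0$ for a constant $\xi_0>0$. The coefficients $\mu,\sigma$ are in $C^1(\mathbb R_+)$, $\sigma$ does not vanish, $\mu(0)>0$, and $\mu(x)-\rho x\le\overline\mu$ on $\mathbb R_+$ for a constant $\overline\mu$. There are $0\le\underline b<\hat b<\overline b\le\infty$ with the following properties.
\begin{enumerate}[label=\roman*.]
\item For $x<\overline b$, the quadratic $Q(\cdot;x)$ has real roots $\psi^-(x)<\psi^+(x)$. For $x\ge\overline b$, it is nonnegative.
\item $\kappa(x):=\psi^+(x)-x$ is nondecreasing on $[0,\underline b]$ and nonincreasing on $[\underline b,\overline b)$.
\item $\psi^-(x)-x<\xi_0$ on $[0,\overline b)$, and $\kappa(\hat b)=\xi_0<\kappa(\underline b)$.
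\end{enumerate}
\end{as}

This is implied by \cite[Assumptions~2.11 and~2.12]{CPW}. We do not need their conditions that $\sigma$ be monotone and that $\mu^2\ge3R\rho\sigma^2$ on $[0,\underline b]$. The free-boundary problem asks for $b>0$ and $v\in C^2(\mathbb R_+)$ with
\begin{equation}\label{eq:fb}
v(0)=\xi_0,\qquad \cL v=0,\ v'\ge1\ \text{ on }(0,b],\qquad \cL v\le0,\ v'=1\ \text{ on }(b,\infty).
\end{equation}
The \emph{$b$-threshold strategy} $D^{(b)}$ pays $(x-b)^+$ at time zero and then reflects the surplus downward at $b$. The coefficients are Lipschitz and $\sigma$ is nondegenerate on $[0,b]$, so this is a standard reflected diffusion, and it reaches $0$ in finite time. The strategy is admissible because $A_\tau=X_0+\int_0^\tau e^{-\rho t}\big((\mu(X_t)-\rho X_t)\,dt+\sigma(X_t)\,dW_t\big)\in L^2$.

\begin{pro}\label{pro:shoot}
Let Assumption~\ref{as} hold, and let $\xi_0\le\psi^+(0)$, which is automatic if $\underline b=0$. Then \eqref{eq:fb} has a solution $(v^*,b^*)$ with $b^*\in(\underline b,\hat b)$. The function $v^*$ is unique. So is $b^*$ if $\kappa$ is strictly decreasing on $(\underline b,\overline b)$.
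\end{pro}

\begin{thm}\label{thm:ver}
Let Assumption~\ref{as} hold, and let $(v,b)$ be any solution of \eqref{eq:fb}. Then, for all $x\ge0$,
\begin{equation}\label{eq:ver1}
v(x)=\sup_{D\in\cA^x}\cV^{x,D}_{0-}=\cV^{x,D^{(b)}}_{0-},
\end{equation}
and
\begin{equation}\label{eq:ver2}
v(x)=\sup_{D\in\cA^x}\inf_{\theta\in\Theta^D}\E^\theta\Big[D_0+\int_0^\tau e^{-\rho t}\Big(dD_t+\frac{\theta_t^2}{2R}v(X_t)\,dt\Big)+\xi\Big].
\end{equation}
\end{thm}

These two results are proved in Sections~\ref{sec:pf4} and~\ref{sec:pf5}.

\section{Proofs}\label{sec:proofs}

We record the usual localization argument once.

\begin{lem}\label{lem:loc}
Let $S$ and $H$ be continuous, adapted and stopped at $\tau$, with $H$ nondecreasing and $H_0=0$.
\begin{enumerate}[label=\roman*.]
\item If $S\ge0$ and $S+H$ is a local supermartingale, then $S_t\ge\E_t[S_\tau+H_\tau-H_t]$.
\item If $S$ is of class (D) and $S+H$ is a local submartingale, then $S_t\le\E_t[S_\tau+H_\tau-H_t]$. Equality holds if $S+H$ is a local martingale.
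\end{enumerate}
\end{lem}

\begin{proof}
Along a localizing sequence of bounded stopping times $T_j\uparrow\infty$, the stated relation holds between $S_{t\wedge T_j}$ and $\E_t[S_{T_j}+H_{T_j}-H_{t\wedge T_j}]$. Apply monotone convergence to the increment of $H$. To $S_{T_j}$, apply Fatou's lemma in case i and uniform integrability in case ii.
\end{proof}

\subsection{Construction and representation of the utility: Proof of Proposition~\ref{pro:EZ}}\label{sec:pf1}

\begin{proof}
\textbf{Step 1. Existence.} Let $U_t:=\E_t[\xi^p]$. This martingale is continuous and strictly positive, and $U\le1+K$ because $\xi^p\le1+\xi$. Set
\[
k:=U^{-1/p},\qquad \beta:=\exp\Big(-\int_0^\cdot k\,dA\Big)\in(0,1],\qquad F_s(y):=f(y)+k_sy.
\]
Then $F_s$ is increasing on $[U_s,\infty)$. For continuous adapted $V$ with $U\le V\le1+K$, define
\[
\Phi(V)_t:=\frac1{\beta_t}\,\E_t\Big[\int_t^\tau\beta F(V)\,dA+\beta_\tau\xi^p\Big].
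\]
Both $U$ and $K+A$ are martingales, so the product rule and Lemma~\ref{lem:loc}\,ii give
\begin{align*}
\beta_tU_t&=\E_t\Big[\int_t^\tau\beta kU\,dA+\beta_\tau\xi^p\Big],\\
\beta_t(1+K_t)&=\E_t\Big[\int_t^\tau\beta\big(1+k(1+K)\big)\,dA+\beta_\tau(1+\xi)\Big].
\end{align*}
Since $kU\le F(V)\le F(1+K)\le1+k(1+K)$, the process $\Phi(V)$ is well defined, continuous, and again between $U$ and $1+K$. Also, $\Phi$ preserves order. The iterates $V^j:=\Phi^j(U)$ therefore increase to a process $V$ with $U\le V\le1+K$ and $V_\tau=\xi^p$.

Write $G(V):=\int_0^\tau\beta F(V)\,dA+\beta_\tau\xi^p$, so that
\[
\beta_tV^{j+1}_t+\int_0^t\beta F(V^j)\,dA=\E_t[G(V^j)].
\]
We have $G(V^j)\uparrow G(V)$, with expectations at most $1+K_0$. By Doob's maximal inequality, the right side converges to $\E_t[G(V)]$ uniformly in $t$, in probability. Hence $\beta V+\int_0^\cdot\beta F(V)\,dA$ is a continuous martingale. Its differential is $\beta\,(dV+f(V)\,dA)$, so $V+\int_0^\cdot f(V)\,dA$ is a local martingale. Martingale representation supplies $Z$. Finally, $V\in\cS_2$ because $V\le1+K$, and Lemma~\ref{lem:loc}\,ii shows that $V$ is a utility.

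\smallskip
\textbf{Step 2. Formula \eqref{eq:min} and uniqueness.} Let $V$ be any utility. Then $V\ge U>0$, and we may set
\[
Y:=V^{1/p},\qquad C:=\exp\Big(-\int_0^\cdot\frac{dA}{Y}\Big),\qquad M:=VC^{-p}.
\]
As $pV/Y=f(V)$, we have $dM=C^{-p}(dV+f(V)\,dA)$. Thus $M$ is a strictly positive local martingale. From $Y=M^{1/p}C$ we get
\begin{equation}\label{eq:pay}
dA=M^{1/p}\,(-dC),\qquad \xi=M_\tau^{1/p}C_\tau.
\end{equation}

Fix $t$ and a strictly positive local martingale $N$. Put $m_s:=M_s/M_t$ and $n_s:=N_s/N_t$, and consider the random probability measure
\[
\nu(ds):=\frac{-dC_s+C_\tau\,\delta_\tau(ds)}{C_t}\qquad\text{on }[t\wedge\tau,\tau].
\]
Substituting \eqref{eq:pay} into \eqref{eq:J} gives
\begin{equation}\label{eq:avg}
J_t(N)=Y_t\,\E_t\Big[\int m^{1/p}n^{-R/p}\,d\nu\Big].
\end{equation}
The process $NC+\int_0^\cdot N\,(-dC)$ is a local martingale, and the same holds with $M$ in place of $N$. Moreover $MC=VC^R\le V$ is of class (D). By Lemma~\ref{lem:loc},
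\[
\E_t\Big[\int n\,d\nu\Big]\le1,\qquad \E_t\Big[\int m\,d\nu\Big]=1.
\]
Taking $N=M$ in \eqref{eq:avg} now gives $J_t(M)=Y_t$. For general $N$, the inequality of arithmetic and geometric means gives
\[
m=\big(m^{1/p}n^{-R/p}\big)^p\,n^R\le p\,m^{1/p}n^{-R/p}+R\,n.
\]
Integrate against $\nu$ and apply $\E_t$. The result is $1\le pJ_t(N)/Y_t+R$, that is, $Y_t\le J_t(N)$. This proves \eqref{eq:min}. Since $J$ does not depend on $V$, any two utilities agree almost surely at each $t$. Being continuous, they are indistinguishable.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:rec}}\label{sec:pf2}

\begin{proof}
We drop the superscript $\theta$. Since $N$ is a positive supermartingale, \eqref{eq:power} and Jensen's inequality give
\[
\eta_t\le\Lambda_t\le(\E_t[N_\tau])^{-R/p}\le\E_t[\Lambda_\tau].
\]
As $\Lambda_\tau\in L^2$, both $\Lambda$ and $\eta$ are in $\cS_2$. In particular, $\mathbb Q^\theta$ has density $\eta_\tau$ on $\mathcal F_\tau$. For any continuous semimartingale $S$, the product rule gives
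\begin{equation}\label{eq:prod}
d(\Lambda S)+\Lambda\,dA=e^{B}\big(d(\eta S)+\eta\,(dA+S\,dB)\big).
\end{equation}

Take $S=J(N)$. Then $\Lambda S+\int_0^\cdot\Lambda\,dA$ is the martingale closed by $\int_0^\tau\Lambda\,dA+\Lambda_\tau\xi\in L^2$, and it dominates $\eta S$. By \eqref{eq:prod} and Lemma~\ref{lem:loc}\,ii,
\[
\eta_tS_t=\E_t\Big[\int_t^\tau\eta\,(dA+S\,dB)+\eta_\tau\xi\Big],
\]
which is \eqref{eq:rec} by Bayes' rule.

Conversely, if $S$ solves \eqref{eq:rec}, then $\eta\,(S+A+\int_0^\cdot S\,dB)$ is a martingale. By integration by parts and \eqref{eq:prod}, $\Lambda S+\int_0^\cdot\Lambda\,dA$ is a local martingale. If $S\ge0$, Lemma~\ref{lem:loc}\,i gives $S\ge J(N)$. If $S\in\cS_2$, then $\sup_t|\Lambda_tS_t|$ is integrable, and Lemma~\ref{lem:loc}\,ii gives $S=J(N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf3}

\begin{proof}
Let $Y:=(V^{x,D})^{1/p}$. By \eqref{eq:min}, $Y_t\le J_t(N^\theta)=\cV^{x,D,\theta}_t$ for every $\theta\in\Theta^D$.

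For the other inequality, write $dM=\zeta\,dW$, fix $\varepsilon>0$, and take
\[
\theta:=-\frac Rp\,\frac{\zeta}{M+\varepsilon},\qquad\text{so that}\qquad N^\theta=\frac{M+\varepsilon}{M_0+\varepsilon}.
\]
By \eqref{eq:power}, $\eta^\theta\le\Lambda^\theta\le(1+M_0/\varepsilon)^{R/p}$. Hence $\eta^\theta$ is a martingale, and $\theta\in\Theta^D$ because $A_\tau,\xi\in L^2$. With $\lambda:=M_t/(M_t+\varepsilon)$ we have $N^\theta_s/N^\theta_t=\lambda M_s/M_t+(1-\lambda)$. The convexity of $y\mapsto y^{-R/p}$ then gives
\[
\cV^{x,D,\theta}_t\le\lambda J_t(M)+(1-\lambda)J_t(1)=\frac{M_tY_t+\varepsilon K_t}{M_t+\varepsilon}.
\]
Letting $\varepsilon\downarrow0$ along a sequence yields $\cV^{x,D}_t=Y_t$. The second identity follows because $y\mapsto y^p$ is an increasing bijection of $[0,\infty]$.
\end{proof}

The last display also shows that these kernels satisfy $\cV^{x,D,\theta}\le K$, since $Y\le J(1)=K$. The infimum is therefore the same if one admits only kernels for which \eqref{eq:rec} has a solution in $\cS_2$.

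\subsection{The free-boundary problem: Proof of Proposition~\ref{pro:shoot}}\label{sec:pf4}

\begin{proof}
\textbf{Step 1. Shooting.} For $v>0$ and $h:=v^p$, the equation $\cL v=0$ is equivalent to
\begin{equation}\label{eq:lin}
\tfrac12\sigma^2h''+\mu h'=p\rho h.
\end{equation}
Let $\phi$ and $\chi$ solve \eqref{eq:lin} with $(\phi,\phi')(0)=(\xi_0^p,0)$ and $(\chi,\chi')(0)=(0,1)$. For any solution $h$, the derivative of $h'\exp(\int_0^\cdot2\mu/\sigma^2)$ has the sign of $h$. Hence $\phi>0$, $\phi'\ge0$, $\chi\ge0$ and $\chi'>0$ on $\mathbb R_+$.

For $a\ge0$, put $v_a:=(\phi+a\chi)^{1/p}$. The function $a\mapsto\min_{[0,\hat b]}v_a'$ is continuous, vanishes at $0$, and tends to infinity. Choose $a$ so that it equals $1$, and set $v:=v_a$ and $w:=v'-1$. On $[0,\hat b]$ we have $w\ge0$, hence $v\ge x+\xi_0>\psi^-$. On that interval the equation $\cL v=0$ reads
\begin{equation}\label{eq:w}
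w'=c_1w+c_2\,(v-\psi^+),\qquad c_1:=\frac{R(v'+1)}{v}-\frac{2\mu}{\sigma^2},\quad c_2:=\frac{2\rho\,(v-\psi^-)}{\sigma^2v}>0.
\end{equation}
Let $b\in[0,\hat b]$ be a zero of $w$.

\smallskip
\textbf{Step 2. Location of $b$.} Suppose $b=\hat b$. Then $w'(\hat b)\le0$, so $v(\hat b)\le\psi^+(\hat b)=\hat b+\xi_0$. This forces $w=0$ on $[0,\hat b]$. By \eqref{eq:w}, $\kappa=\xi_0$ there, contrary to $\kappa(\underline b)>\xi_0$. Thus $b<\hat b$.

Next, $v(b)=\psi^+(b)$. For $b>0$ this follows from $w'(b)=0$. For $b=0$, the inequality $w'(0)\ge0$ gives $\xi_0\ge\psi^+(0)$, and the reverse inequality is our hypothesis.

Suppose $b\le\underline b$, and put $I(x):=|\int_b^xw|$. For $x\in[0,\underline b]$, the monotonicity of $\kappa$ gives
\[
\sgn(x-b)\,\big(v(x)-\psi^+(x)\big)=I(x)-|\kappa(x)-\kappa(b)|\le I(x).
\]
By \eqref{eq:w}, $\sgn(x-b)\,(w+I)'\le c\,(w+I)$ for a constant $c$. Gr\"onwall's inequality, applied on each side of $b$, gives $w=0$ on $[0,\underline b]$. Then $\underline b+\xi_0=v(\underline b)=\psi^+(\underline b)$, by \eqref{eq:w} if $\underline b>0$ and because $b=\underline b$ otherwise. This again contradicts $\kappa(\underline b)>\xi_0$. Hence $b^*:=b$ lies in $(\underline b,\hat b)$.

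\smallskip
\textbf{Step 3. Extension and uniqueness.} Let $v^*:=v$ on $[0,b^*]$ and $v^*(x):=x+\kappa(b^*)$ for $x>b^*$. This function is $C^2$ because $w(b^*)=w'(b^*)=0$. For $x>b^*$ we have $\cL v^*=-Q(v^*;x)/v^*$. This is nonpositive for $x<\overline b$, where $v^*\ge\psi^+$, and also for $x\ge\overline b$, where $Q\ge0$. So $(v^*,b^*)$ solves \eqref{eq:fb}.

Uniqueness of $v^*$ follows from Theorem~\ref{thm:ver}, whose proof does not use the present proposition. If $b'\ne b^*$ were another free boundary, then $(v^*)'=1$ and $\cL v^*=0$ between $b^*$ and $b'$. This gives $v^*=\psi^+$ on a one-sided neighbourhood of $b^*$, so $\kappa$ is constant there.
\end{proof}

\begin{rem}\label{rem:example}
Without the condition $\xi_0\le\psi^+(0)$, problem \eqref{eq:fb} may have no solution. Take $\rho=\sigma=1$ and $R=1/2$. Let $\mu\in C^1(\mathbb R)$ be bounded and positive on $(-\infty,0]$, equal to $3-(x-1)^2$ on $[0,1+\sqrt2]$, and strictly decreasing with limit $-1/2$ thereafter. Then $\overline b=1+\sqrt2$ and $\psi^\pm=(\mu\pm\sqrt{\mu^2-1})/2$. The function $\kappa$ is strictly concave with $\kappa'(0)>0>\kappa'(1)$, so its maximizer $\underline b$ lies in $(0,1)$. Also $\psi^-\le1/2<\kappa(0)$ and $\kappa(\overline b)<0$. Thus Assumption~\ref{as} and \cite[Assumptions~2.1, 2.11 and~2.12]{CPW} hold for every $\xi_0\in(1/2,\kappa(\underline b))$.

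Suppose that \eqref{eq:fb} had solutions $(v,b)$ along a sequence $\xi_0\uparrow\kappa(\underline b)$. Since $v'(b)=1$ and $v''(b)=0$, we have $Q(v(b);b)=0$. Hence $b\le\overline b$ and
\[
\xi_0\le v(x)-x\le\kappa(b)\le\kappa(\underline b),\qquad 0\le x\le b.
\]
It follows that $b\to\underline b$ and that $v^p\to(x+\kappa(\underline b))^p$ uniformly on $[0,\underline b/2]$. The solutions of \eqref{eq:lin} form a finite-dimensional space, so the limit also solves \eqref{eq:lin}. At $x=0$ this says $Q(\kappa(\underline b);0)=0$, which is false because $\kappa(\underline b)>\psi^+(0)$.
\end{rem}

\subsection{Verification: Proof of Theorem~\ref{thm:ver}}\label{sec:pf5}

\begin{proof}
Fix $D\in\cA^x$. On $[0,\tau]$, put $S_t:=e^{-\rho t}v(X_t)$ and $\theta^*:=-R\,(\sigma v'/v)(X)$. Then $S_\tau=\xi$. Since $v'\ge1$, we have $v(y)\ge y+\xi_0$ and $D_0+S_0\le v(x)$, and the latter is an equality for $D=D^{(b)}$. For any kernel $\theta$, It\^o's formula gives, up to the differential of a local martingale,
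\begin{equation}\label{eq:ito}
d(\eta^\theta S)+\eta^\theta(dA+S\,dB^\theta)
=\eta^\theta e^{-\rho t}\Big[\Big(\cL v+\frac{v}{2R}(\theta-\theta^*)^2\Big)dt-(v'-1)\,dD\Big],
\end{equation}
where $v$, $v'$ and $\cL v$ are evaluated at $X$. By \eqref{eq:prod}, $d(\Lambda^\theta S)+\Lambda^\theta dA$ has the same form, with $\Lambda^\theta$ in place of $\eta^\theta$ on the right. For $\theta\in\Theta^D$, the expectation in \eqref{eq:ver2} equals $D_0+P(\theta)$, where
\[
P(\theta):=\E\Big[\int_0^\tau\eta^\theta(dA+S\,dB^\theta)+\eta^\theta_\tau\xi\Big].
\]

\textbf{Step 1. Lower bounds.} Let $D=D^{(b)}$ and $\theta\in\Theta^D$. Then $X$ stays in $[0,b]$, so $S$ is bounded and $\cL v(X)=0$. Also $(v'(X)-1)\,dD=0$. The right side of \eqref{eq:ito} is therefore nonnegative. Since $\eta^\theta,\Lambda^\theta\in\cS_2$, Lemma~\ref{lem:loc}\,ii gives $S_0\le P(\theta)$ and $S_0\le\cV^{x,D,\theta}_0$. Thus $v(x)\le\cV^{x,D^{(b)}}_{0-}$, and $v(x)$ is at most the right side of \eqref{eq:ver2}.

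\smallskip
\textbf{Step 2. Upper bound in \eqref{eq:ver1}.} Let $D\in\cA^x$ be arbitrary. For $\theta=\theta^*$, the right side of \eqref{eq:ito} is nonpositive, so Lemma~\ref{lem:loc}\,i gives $S_0\ge J_0(N^{\theta^*})$. Inequality \eqref{eq:min} holds whether or not $\theta^*$ is admissible. With Theorem~\ref{thm:main} it yields $S_0\ge\cV^{x,D}_0$, and \eqref{eq:ver1} follows.

\smallskip
\textbf{Step 3. Upper bound in \eqref{eq:ver2}.} By It\^o's formula,
\[
\frac{d(S^p)}{S^p}=\frac pv\,\big(\cL v\,dt-v'\,dD\big)-\frac pR\,\theta^*\,dW.
\]
Hence $N^{\theta^*}_t\ge(S_t/S_0)^p\ge(e^{-\rho t}\xi_0/S_0)^p$. For a constant $T>0$, the kernel $\theta:=\theta^*\mathbf 1_{[0,T]}$ therefore has bounded $\Lambda^\theta$, so it lies in $\Theta^D$.

Next, $e^{-\rho t}(X_t+\xi_0+\overline\mu/\rho)+A_t$ is a local supermartingale on $[0,\tau]$, and $\overline\mu\ge\mu(0)>0$. By Lemma~\ref{lem:loc}\,i, $K_T\le S_T+e^{-\rho T}\overline\mu/\rho$ on $\{T<\tau\}$. On the complement, $K_T=S_T=\xi$. Using \eqref{eq:ito} and Lemma~\ref{lem:loc}\,i up to time $T\wedge\tau$, we conclude that
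\[
P(\theta)=\E\Big[\int_0^{T\wedge\tau}\eta^\theta(dA+S\,dB^\theta)+\eta^\theta_TK_T\Big]\le S_0+e^{-\rho T}\overline\mu/\rho.
\]
Letting $T\to\infty$ proves \eqref{eq:ver2}.
\end{proof}

\end{document}
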